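\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\cl}[1]{\langle #1\rangle}

\begin{document}
\title{Synchronization without Feedback Delay\\ for TCP Compound with Exponent Near One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The throughput formula for one TCP connection under random losses is applied to a shared link by solving a fixed point equation. This presumes that many connections produce a constant load in steady state. We prove that the presumption is false for the Compound increment $\alpha W^k$ when $k<1$ is close enough to $1$. The model has continuous windows, a common round trip time, and no queuing or feedback delay. Given the load, packets are lost independently. The drop factor is arbitrary, and the loss probability may be any positive, bounded $C^1$ function of the load with positive derivative. In every stationary regime with sufficiently many connections, the load per connection fluctuates by an amount that does not decay with their number. Also, a positive fraction of the pairs of windows have a ratio close to an integer power of the back-off factor. Under a convexity condition, the throughput is strictly below the fixed point prediction. The same results hold for the increment $\alpha W/\log W$ when the loss rate is small enough. Our thresholds are not explicit, and we make no claim for the standard exponent $k=3/4$.
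\end{abstract}

\section{Introduction}
\label{sec:intro}

High speed variants of TCP raise the window faster when it is large. In the absence of queuing, TCP Compound \cite{Tan} adds $\alpha W^k$ packets to a window $W$ in each round trip time (RTT), and multiplies the window by $1-\beta$ after a loss. The exponent $k=0$ gives TCP Reno and $k=1$ gives Scalable TCP \cite{Kelly}. Standard Compound has $k=3/4$. Poojary and Sharma \cite{PS} study one Compound connection whose packets are lost independently with a small probability $p$. They obtain a mean window proportional to $p^{-1/(2-k)}$. Related scaling limits appear in \cite{DGR,OS}.

Such a formula is mainly a building block. On a shared link the loss probability depends on the load, and one solves for the load at which the link and the formula agree. This \emph{fixed point method} is justified if many connections decouple in steady state, so that their average window is constant. Two mechanisms are known to prevent this. One is a loss event that hits many connections together, which random early dropping was designed to avoid \cite{RED}. The other is delayed feedback, studied for Compound in \cite{Raina}. We ask whether the method can fail when both are absent.

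There is a substantial literature on many interacting connections with additive increase. McDonald and Reynier \cite{MR} and Graham and Robert \cite{GR} prove mean field limits on finite time intervals. In \cite{GR}, the equilibria of the limit are identified with the solutions of the fixed point equation. Graham, Robert and Verloop \cite{GRV} prove uniqueness of the solution for several topologies, in the expectation that it then describes a stable equilibrium. A limit on finite intervals does not settle the stationary question. Bena\"im and Le Boudec \cite{BLB} stress this point, and Cho, Le Boudec and Jiang \cite{CLJ} give a tuned two-class 802.11 system that oscillates around its unique fixed point. We know of no corresponding result for TCP without feedback delay.

The closest mathematical work concerns growth-fragmentation equations. For $k=1$ and halving, a loss does not change $\log W$ modulo $\log 2$. The linear equation therefore remembers its initial distribution and can oscillate forever \cite{BDG,GM}. That effect is neutral: it preserves coherence but does not create it. Gabriel \cite{Gabriel} treats nonlinear equations with $k=1$ by a dilation and a change of clock, a device that we adapt. His periodic solutions come from two competing nonlinearities or from an additional dynamical variable. For deterministic pulse-coupled oscillators, concave growth is a classical cause of synchrony \cite{MS}.

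We now describe our contribution. We consider $N$ connections in the continuous-window scaling of \cite{PS}. Fix any $\beta\in(0,1)$ and any positive, bounded $C^1$ loss function $\phi$ with $\phi'>0$. The fixed point is then unique, and the usual fluid equation is globally stable. Theorem~\ref{thm:main} gives a constant $c>0$ such that, for $k<1$ close enough to $1$ and $N$ large enough, \emph{every} stationary distribution has the following properties.
\begin{itemize}
\item The average window differs from any given constant by at least $c$, with probability at least $c$. So the variance of the total load is at least a constant times $N^2$.
\item Two connections chosen at random have a window ratio close to an integer power of $1-\beta$ with probability at least $c$. The tolerance tends to zero as $k\uparrow1$ and $N\to\infty$.
\item If $w\phi(w)$ is strictly convex, the mean window is below the fixed point prediction by at least $c$.
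\end{itemize}
Theorem~\ref{thm:sync} treats connections that start with equal windows. In the same range of parameters, nearly all of them stay locked for a time exponential in $N/(1-k)$, and we compute their throughput. With $\beta$ near $1$ and a suitable $\phi$, the fixed point method overestimates it by an arbitrarily large factor. Both theorems also hold for the fixed increment $\alpha W/\log W$ as $p\to0$, so no protocol parameter has to be tuned. For $\beta=1/2$ the load oscillation is numerically very small; see Section~\ref{sec:size}.

The proof rests on a deterministic equation for the phases $\log W_i$ modulo $|\log(1-\beta)|$. Along its solutions the entropy of the phase distribution relative to the uniform law \emph{increases}. Running it backwards produces paths from arbitrarily near the incoherent state to the synchronized state. Entering synchrony therefore has an arbitrarily small large deviation cost, while leaving it has a fixed positive cost. Comparing the two, in the manner of Freidlin and Wentzell \cite{FW}, gives the stationary result.

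The paper is organized as follows. Section~\ref{sec:model} describes the system. Section~\ref{sec:det} studies the deterministic phase model, and Section~\ref{sec:approx} shows that it approximates the random system. Section~\ref{sec:sync} proves the theorems. Section~\ref{sec:size} discusses the size of the effect, and Section~\ref{sec:concl} concludes.

\section{System model}
\label{sec:model}

\subsection{Connections sharing a link}

There are $N$ connections, or flows, with the same constant RTT. When their average window is $\bar w$, each packet is dropped independently with probability $p\,\phi(\bar w/w_p)$, where $w_p$ is the window scale given below. We assume throughout that
\begin{equation}
\label{eq:phi}
\phi\in C^1[0,\infty),\qquad \phi'>0,\qquad \phi_-:=\phi(0)>0,\qquad \phi_+:=\sup\phi<\infty .
\end{equation}
The floor $\phi_-$ represents channel errors. Put $b=1-\beta$ and $\ell=\log(1/b)$. We treat two increase rules together. Each has a small parameter $\ep>0$ and a scaled growth rate $\lambda$.
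\begin{itemize}
\item[(P1)] The increment per RTT is $\alpha w^k$. Here $w_p=(\alpha/p)^{1/(2-k)}$, $\ep=1-k$ and $\lambda(y)=e^{-\ep y}$.
\item[(P2)] The increment is $\alpha w/\log w$ for $w\ge e$, and $\alpha e$ for $w<e$. Here $w_p\log w_p=\alpha/p$ and $\ep=1/\log w_p$. We have $\lambda(y)=1/(1+\ep y)$ for $y\ge1-1/\ep$, and $\lambda(y)=\ep^{-1}e^{1-1/\ep-y}$ otherwise.
\end{itemize}

Measure windows in units of $w_p$ and time $t$ in units of $1/(pw_p)$ RTTs. Our model is the Markov process on $(0,\infty)^N$ given by
\begin{equation}
\label{eq:model}
\frac{d}{dt}\log W_i=\lambda(\log W_i),\qquad W_i\to bW_i\ \text{ at rate }\ \phi(\Wb)\,W_i,
\end{equation}
where $\Wb=N^{-1}\sum_iW_i$. For (P1) the growth law is $dW_i/dt=W_i^k$. For one flow and constant $\phi$, this is the small-$p$ limit of \cite{PS,OS}. One RTT is negligible on this time scale, which is why there is no delay. All our results concern \eqref{eq:model}.

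Let $\mathcal R(q)$ be the stationary mean window of one flow when $\phi$ is replaced by the constant $q$. The fixed point method predicts that $\Wb$ is close to a solution $m_{\rm fp}$ of
\[
m=\mathcal R(\phi(m)).
\]
For (P1), scaling gives $\mathcal R(q)=\mathcal R(1)q^{-1/(2-k)}$, so the solution is unique. The fluid equation $\dot w=w^k-\beta\phi(w)w^2$ is globally stable on $(0,\infty)$, because $w^{2-k}\phi(w)$ increases. For (P2), $m_{\rm fp}$ denotes any solution. Let $m_*$ be the solution of $\ell\,m\phi(m)=1$.

Constants may depend on $\beta$, $\phi$ and parameters fixed earlier in an argument, but never on $\ep$ or $N$. The phrase ``for small $\ep$ and large $N$'' refers to two such constants as thresholds. No relation between $\ep$ and $N$ is needed.

\begin{proposition}
\label{prop:basic}
For small $\ep$ and every $N$, the process \eqref{eq:model} has a stationary distribution. As $\ep\to0$, we have $m_{\rm fp}\to m_*$, and $\ell\,\E[\Wb\phi(\Wb)]\to1$ uniformly over $N$ and all stationary distributions.
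\end{proposition}

\begin{proof}
The function $\lambda$ decreases, $\lambda(0)=1$, and $w\lambda(\log w)\le\max(1,w)$. So the generator $\mathcal L$ satisfies
\[
\mathcal L(w_i+1/w_i)\le C-cw_i^2-\lambda(\log w_i)/w_i .
\]
The process is Feller. The drift criteria of \cite{MT} give existence, and show that $\E[W_i^2+\lambda(\log W_i)/W_i]\le C$ under every stationary law. Since $\lambda\to1$ locally uniformly, it follows that $\E\lambda(\log W_i)\to1$. Stationarity of $\log W_i$ gives $\E\lambda(\log W_i)=\ell\,\E[\phi(\Wb)W_i]$, and we average over $i$. The same argument gives $\ell q\mathcal R(q)\to1$ uniformly for $q\in[\phi_-,\phi_+]$. Hence $m_{\rm fp}\to m_*$.
\end{proof}

\subsection{A change of clock}

Adjoin a variable $v$ and a clock $s$ through
\[
\frac{dv}{dt}=\phi(\Wb)e^{-v}-\lambda(-v),\qquad \frac{ds}{dt}=\phi(\Wb)e^{-v}.
\]
For small $\ep$, the interval $[\log\phi_--1,\log\phi_++1]$ is invariant for $v$, and we keep $v$ in it. Put
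\[
x_i=v+\log W_i,\qquad U=\frac1N\sum_ie^{x_i}=e^v\Wb,\qquad R(v,U)=\frac{e^v}{\phi(e^{-v}U)} .
\]
From now on time means $s$, unless we say otherwise. The variable $x_i$ jumps by $-\ell$ at rate $e^{x_i}$. Between jumps,
\begin{equation}
\label{eq:s}
x_i'=1+\rho\,g(x_i,v),\qquad v'=1-\rho,\qquad \rho=\lambda(-v)R(v,U),
\end{equation}
where $g(x,v)=\lambda(x-v)/\lambda(-v)-1$. We have $\rho_-\le\rho\le\rho_+$ for constants $0<\rho_-\le1\le\rho_+$. For small $\ep$, both rules satisfy
\begin{gather}
g\le0\ \text{ for }x\ge0,\qquad g\ge e^{-\ep x/2}-1\ \text{ for }x\le0,\label{eq:g1}\\
|g|\le3\ep|x|\ \text{ and }\ |g+\ep x|\le C\ep^2(1+x^2)\quad\text{for }x\ge-1/(2\ep).\label{eq:g2}
\end{gather}
Indeed, $g=e^{-\ep x}-1$ for (P1). For (P2), $-(\log\lambda)'\ge\ep/2$ on $(-\infty,1/\ep]$, and $g=-\ep x/(1+\ep(x-v))$ in the range of \eqref{eq:g2}.

The equation for $v$ is contracting. A stationary version of \eqref{eq:model} therefore determines $v$ as a function of its past, and gives a stationary law $\Pi$ for $(W,v)$. By the usual time change formula,
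\begin{equation}
\label{eq:tc}
\widetilde\Pi\ \propto\ \phi(\Wb)e^{-v}\,\Pi
\end{equation}
is stationary in the clock $s$. Its density with respect to $\Pi$ lies between two positive constants.

Let $\T=\mathbb R/\ell\Z$, and let $\|\cdot\|$ denote distance to $\ell\Z$. The \emph{phase} of flow $i$ is $\theta_i(s)=x_i(s)-s\in\T$. It has no jumps, and
\begin{equation}
\label{eq:phase}
\theta_i'=\rho\,g(x_i,v),\qquad \theta_i-\theta_j=\log(W_i/W_j)\pmod\ell .
\end{equation}
Let $\nu(s)$ be the empirical distribution of the phases. Moving the time origin only rotates $\nu$.

We construct the losses from independent Poisson processes $\mathcal N_i$ on $\mathbb R^2$ with intensity $e^\zeta\,ds\,d\zeta$. Flow $i$ jumps at a point $(s,\zeta)$ of $\mathcal N_i$ exactly when $\zeta\le x_i(s-)$. An \emph{$i$-event} on a time interval is an event determined by the points of $\mathcal N_i$ in that interval. Such events are independent for different $i$, although the flows are not.

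\section{A deterministic model for the phases}
\label{sec:det}

\subsection{Description of the model}

Let $E_0,E_1,\dots$ be independent exponential variables of mean one. Put $Z=\sum_{j\ge0}b^jE_j$ and $\Xi=\log(bZ)$. Such sums are familiar in the analysis of TCP \cite{DGR}. Define
\[
K(s)=\sum_{j\in\Z}\exp\bigl(s+j\ell-e^{s+j\ell}\bigr).
\]
This is the density of $\log E_0$ modulo $\ell$. It is positive and analytic. Its Fourier coefficients are $\ell^{-1}\Gamma(1-2\pi \mathrm i n/\ell)$, and none of them is zero.

By partial fractions, the law of $Z$ is a linear combination of the laws of $b^nE_0$, $n\ge0$, with the absolutely summable weights $\prod_{j\ne n}(1-b^{j-n})^{-1}$. Hence $\Xi$ modulo $\ell$ also has density $K$.

Let $\Lambda(\xi,\vartheta)$ be the point of $\vartheta+\ell\Z$ in $[\xi,\xi+\ell)$, and put $\kappa(\vartheta)=\E\Lambda(\Xi,\vartheta)$. Then
\begin{equation}
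\label{eq:kappa}
\kappa'=1-\ell K,\qquad \E e^{\Lambda(\Xi,\vartheta)}=K(\vartheta).
\end{equation}
The first identity holds because $\Lambda(\xi,\cdot)$ has slope one and drops by $\ell$ at $\xi$. For the second, note that $Z$ has the law of $E_0+bZ'$, with $Z'$ an independent copy of $Z$. So its density is $f(y)=\PP(bZ\le y<Z)$. Thus $\E e^{\Lambda(\Xi,\vartheta)}=\sum_{a\in\vartheta+\ell\Z}e^af(e^a)$, which is the density of $\log Z$ modulo $\ell$.

We will see that $x_i(s)$ behaves like $\Lambda(\Xi,s+\theta_i)$ when $\ep$ is small. This motivates the following definitions. For a probability measure $\nu$ on $\T$, put
\[
u_\nu(s)=\int K(s+\theta)\,\nu(d\theta).
\]
We have $\partial_vR\ge R>0$ and $\partial_UR<0$. Therefore
\begin{equation}
\label{eq:vnu}
v'=1-R(v,u_\nu(s))
\end{equation}
has a unique $\ell$-periodic solution $v_\nu$, and $e^{v_\nu}\in[\phi_-,\phi_+]$. Define
\[
\rho_\nu=1-v_\nu',\qquad m_\nu=e^{-v_\nu}u_\nu,\qquad
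V_\nu(\theta)=-\frac1\ell\int_0^\ell\rho_\nu(s)\,\kappa(s+\theta)\,ds .
\]
Here $m_\nu$ is the load produced by the phase distribution $\nu$, and $V_\nu$ is the averaged phase velocity.

Let $d$ be the Wasserstein distance of order one, which makes the set of probability measures on $\T$ compact. Since \eqref{eq:vnu} is contracting, $u_\nu,v_\nu,\rho_\nu,m_\nu$ are Lipschitz functions of $\nu$ in the supremum norm. So are $V_\nu,V_\nu',V_\nu''$. By Picard iteration, the \emph{phase model}
\begin{equation}
\label{eq:flow}
\frac{d}{d\tau}\Phi_\tau(\theta)=V_{\nu_\tau}(\Phi_\tau(\theta)),\qquad \Phi_0(\theta)=\theta,\qquad \nu_\tau=\nu_0\circ\Phi_\tau^{-1},
\end{equation}
has a unique solution for all $\tau\in\mathbb R$. The maps $\Phi_\tau$ are diffeomorphisms. The flow $\mathcal S_\tau:\nu_0\mapsto\nu_\tau$ is continuous and commutes with rotations.

Write $\nu_\circ$ for the uniform law and $\nu_\bullet$ for the point mass at $0$.

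\subsection{Entropy and the synchronized state}

\begin{proposition}
\label{prop:entropy}
Let $\mathcal D(\nu)=-\int V_\nu'\,d\nu$. If $\nu\ne\nu_\circ$, then $\mathcal D(\nu)>0$ and $m_\nu$ is not constant. If $\nu_0$ has a bounded density, then
\[
\liminf_{\tau\to-\infty}d(\mathcal S_\tau\nu_0,\nu_\circ)=0 .
\]
\end{proposition}

\begin{proof}
From \eqref{eq:kappa}, $\int_0^\ell\rho_\nu=\ell$ and $\int_0^\ell K=1$, we get
\begin{equation}
\label{eq:Vprime}
V_\nu'(\theta)=-\int_0^\ell v_\nu'(s)K(s+\theta)\,ds,\qquad
\mathcal D(\nu)=\int_0^\ell u_\nu v_\nu'\,ds .
\end{equation}
At the extrema of $v_\nu$, the number $e^{v_\nu}$ is a value of $\phi$. So $u^*(v)=e^v\phi^{-1}(e^v)$ is defined on the range of $v_\nu$. By \eqref{eq:vnu}, $v_\nu'$ has the sign of $u_\nu-u^*(v_\nu)$. Periodicity gives $\int_0^\ell u^*(v_\nu)v_\nu'=0$. Hence
\[
\mathcal D(\nu)=\int_0^\ell\bigl(u_\nu-u^*(v_\nu)\bigr)v_\nu'\,ds\ \ge0 .
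\]
Equality forces $v_\nu$, and then $u_\nu$, to be constant. Since no Fourier coefficient of $K$ vanishes, this means $\nu=\nu_\circ$. If $m_\nu$ is constant, then $v_\nu$ is a periodic solution of an autonomous scalar equation. It is therefore constant, and again $\nu=\nu_\circ$.

Let $H$ denote entropy relative to $\nu_\circ$. A change of variables gives
\[
H(\nu_\tau)=H(\nu_0)-\int\log\Phi_\tau'\,d\nu_0=H(\nu_0)+\int_0^\tau\mathcal D(\nu_r)\,dr .
\]
As $H\ge0$, we have $\int_{-\infty}^0\mathcal D(\nu_r)\,dr\le H(\nu_0)<\infty$. The last assertion follows from compactness and the continuity of $\mathcal D$.
\end{proof}

\begin{proposition}
\label{prop:cluster}
Let $F(\psi)=V_{\nu_\bullet}(\psi)-V_{\nu_\bullet}(0)$. Then $F'(0)<0$, and there is $\theta^*\in(0,\ell)$ such that $F<0$ on $(0,\theta^*)$ and $F>0$ on $(\theta^*-\ell,0)$.
\end{proposition}

\begin{proof}
We have $F'(0)=-\mathcal D(\nu_\bullet)<0$. For the rest we use a classical variation diminishing argument \cite{MSW}. Let $\mathrm{sc}(f)$ count the sign changes of $f$ around $\T$. For periodic $f\in C^1$ and continuous periodic $a$,
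\begin{equation}
\label{eq:rolle}
\mathrm{sc}(f)\le\mathrm{sc}(f'+af).
\end{equation}
Indeed, on each arc between zeros where $f$ has a fixed sign, $e^{\int a}f$ starts from zero, so its derivative takes that sign somewhere.

By \eqref{eq:rolle}, convolution with the law of $-E_j/j$ does not increase $\mathrm{sc}$. Up to translation, $\log E_0$ has the law of $\sum_{j\ge1}(1-E_j)/j$; this is the Weierstrass product for $\Gamma$. Pointwise limits do not increase $\mathrm{sc}$, so neither does convolution with $K$. Applying this to the derivatives of unimodal approximate identities gives $\mathrm{sc}(K')\le2$.

For $v=v_{\nu_\bullet}$, differentiation of \eqref{eq:vnu} gives $v''+(\partial_vR)v'=-(\partial_UR)K'$. Hence $\mathrm{sc}(v')\le2$, and \eqref{eq:Vprime} gives $\mathrm{sc}(F')\le2$. The function $F$ is analytic and not constant. So it strictly decreases on one arc and strictly increases on the complementary arc. The point $0$ is interior to the first arc, and the claim follows.
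\end{proof}

\section{Approximation under random losses}
\label{sec:approx}

We now show that the phases follow \eqref{eq:flow} in the slow time $\tau=\ep s$. We need error probabilities $e^{-c/\ep}$ for one flow and $e^{-cN/\ep}$ for the population. The first two lemmas control a flow through its own Poisson process, whatever the other flows do.

\begin{lemma}
\label{lem:env}
Let $s_0<s$ and $M>\ell$. Let $n_i(s)$ count the points $(r,\zeta)$ of $\mathcal N_i$ with $s_0<r\le s$ and $\zeta+s-r\le\ell-M$.
\begin{itemize}
\item[(a)] $x_i(s)\ge\min\{x_i(s_0)+s-s_0,\,-M\}-\ell n_i(s)$.
\item[(b)] If $s-s_0\ge1$, then $x_i(s)\le Y_i(s)$. Here $Y_i$ is stationary, $Y_i(s)$ is determined by $\mathcal N_i$ on $(s-1,s]$, and $\E\exp(z_0e^{Y_i(s)})<\infty$ for some $z_0>0$.
\item[(c)] There are constants $a_0,c_1>0$ and an integer $L$ with the following property. If $s-s_0\ge1$ and $a_0\le a\le1/\ep$, there is an $i$-event on $(s_0,s]$ of probability at least $1-e^{-c_1a^2}\ge1/2$ on which $|x_i(s)|\le a$, provided that $x_i(s_0)+s-s_0\ge0$ or $s-s_0\ge L/\ep$.
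\end{itemize}
\end{lemma}

\begin{proof}
Drop the index $i$. By \eqref{eq:g1}, $x'\ge1$ when $x\le0$, and $x'\le1$ when $x\ge0$.

(a) Write $n=n(s)$. We may suppose that $x(s)\le-M-\ell n$. Follow the path backwards. As long as at most $n+1$ jumps have been undone, $x(r)\le\ell-M-(s-r)<0$. So each of these jumps is caused by a point counted in $n$. Consequently there are at most $n$ jumps in $(s_0,s]$, and $x<0$ throughout. This gives $x(s)\ge x(s_0)+s-s_0-\ell n$.

(b) For $j\ge1$ let $I_j=(s-1+\frac1{j+1},\,s-1+\frac1j]$. Let $Y(s)$ be the least integer $a\ge1$ such that every $I_j$ contains at least $2/\ell$ points with $\zeta\le a+j-2$. Poisson tail bounds give $\PP(Y>a)\le C\exp(-ce^a)$.

Take $a=Y(s)$, and suppose that $x\le a+j$ at the start of $I_j$. Either $x\le a+j-2$ at some time in $I_j$, or all the above points cause jumps. In both cases $x\le a+j-1$ at the end of $I_j$. The supposition holds for large $j$, so downward induction gives $x(s)\le a$.

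(c) Take $M=a/2$ and the event $\{\ell n\le a/2,\ Y(s)\le a\}$. The variable $n$ is Poisson with mean at most $e^{\ell-a/2}$, which gives the probability bound. Under the first proviso, use (a) and (b). Under the second, suppose that $x(s)\le-M-\ell n$. As in (a), the path is negative and has at most $n$ jumps. By \eqref{eq:g1}, $e^{\ep x/2}$ grows at rate at least $\ep\rho_-/2$, and each jump lowers it by at most $\ep\ell/2$. Thus $2\ge\rho_-L-1$, which is false if $L>3/\rho_-$.
\end{proof}

Next we attach to $\mathcal N_i$ a moving \emph{band} $[\xi,\xi+\ell)$. It rises at unit speed. At a point of height $\zeta$ it is updated by
\[
\xi\ \longmapsto\ \min\{\xi,\ \max(\xi,\zeta)-\ell\}.
\]
Let $\Xi_i^T(s)$ be the value of $\xi$ at time $s$ when it is started from $0$ at time $s-T$.

\begin{lemma}
\label{lem:band}
As $T\to\infty$, the distribution function of $\Xi_i^T(s)$ converges uniformly to that of $\Xi$. Given $M,\sigma>0$, for large $T$ and then small $\ep$, there is an $i$-event on $(s-T,s]$ of probability at least $1-\sigma$ on which the following holds. If $|x_i(s-T)|\le M$, then $x_i(s)$ is within $\sigma$ of $[\Xi_i^T(s),\Xi_i^T(s)+\ell)$.
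\end{lemma}

\begin{proof}
The jump rule $x\mapsto x-\ell\,1\{\zeta\le x\}$ maps the old band onto the new band. So a path with $g=0$ that starts in the band stays in it. Take such a path of the form $a+r-s+\ell J(r)$, with $J$ integer valued. In the clock $e^{r-s}$, the process $J$ starts from $n=\lceil(T-a)/\ell\rceil$ and steps down at rate $e^ab^{-J}$. Therefore
\[
\PP(\Xi_i^T(s)\le a)=\PP(J(s)\le0)=\PP\Bigl(\sum_{j=1}^nb^jE_j\le e^a(1-e^{-T})\Bigr)\to\PP(\Xi\le a).
\]
The convergence is uniform because the limit is continuous.

Now consider the distance from $x_i$ to the band. It does not increase at any Poisson point. A point inside the band reduces it by $\zeta-\xi$ if $x_i$ is above the band, and by $\xi+\ell-\zeta$ if $x_i$ is below, stopping at zero. So a point in the middle third reduces it by at least $\ell/3$, or to zero.

Points in the middle third occur infinitely often. Otherwise $\int^\infty e^{\xi}<\infty$, so $\xi$ has finitely many jumps and tends to infinity, a contradiction. Choose $T$ and then $M'$ so that, with probability at least $1-\sigma$, there are more than $3(M+1)/\ell$ such points in $(s-T,s]$ and $|\xi|\le M'$ throughout. On this event, \eqref{eq:g2} shows that the total increase of the distance between Poisson points is $O(\ep)$. For small $\ep$, the distance therefore reaches zero and afterwards stays below $\sigma$.
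\end{proof}

A \emph{round} is a time interval of length $1/\ep$. A flow is \emph{$\gamma$-tame} at time $s$ if $|x_i(s)|\le\sqrt{\gamma/\ep}$. It is \emph{$\delta$-accurate} in a round if, for all $s_1,s_2$ in the round and a continuous lift of $\theta_i$,
\[
\Bigl|\theta_i(s_2)-\theta_i(s_1)-\ep\int_{s_1}^{s_2}V_{\nu(s)}(\theta_i(s))\,ds\Bigr|\le\delta .
\]
Put $\mathcal A_f(\nu)=\ell^{-1}\int_0^\ell f(m_\nu)\rho_\nu\,ds$.

\begin{proposition}
\label{prop:avg}
For every $\delta>0$ there are $\gamma\in(0,\delta)$ and $c>0$ such that the following holds for small $\ep$ and large $N$. On the round $[0,1/\ep]$ there are $i$-events $G_i$, and an event $G$ determined by all the Poisson points in the round, with
\[
\PP(G_i^c)\le e^{-c/\ep},\qquad \PP(G^c)\le e^{-cN/\ep}.
\]
Call the round \emph{good} if $G$ holds and at most $\gamma N$ flows are not $\gamma$-tame at its start. In a good round:
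\begin{itemize}
\item[(a)] every flow that is $\gamma$-tame at the start and satisfies $G_i$ is $\delta$-accurate;
\item[(b)] for all $1$-Lipschitz $f$ with $|f(0)|\le1$,
\[
\Bigl|\ep\int_1^{1/\ep}\bigl(f(\Wb)\rho-\mathcal A_f(\nu(s))\bigr)ds\Bigr|\le\delta .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $M$ be a large integer, and put $\sigma=M^{-3}$ and $\gamma=M^{-8}$. In this proof the constants in $O(\cdot)$ do not depend on $M$, while the exponents $c$ may. Split the round into $M^5$ equal intervals $I$, so that $\gamma/\ep=\sigma|I|$. Let $\cl{x}$ be the point of $[-M,\log M]$ nearest to $x$. We define $G_i$ and $G$ in Steps 1 and 2. Call a flow \emph{regular} if it is tame at time $0$ and satisfies $G_i$.

\emph{Step 1: tails.} With $s_0=0$ in Lemma~\ref{lem:env}, put
\[
D_i(s)=(M+\ell)n_i(s)+e^{Y_i(s)}\,1\{e^{Y_i(s)}>M,\ s\ge1\}.
\]
The process $n_i$ is an $M/M/\infty$ queue with arrival rate $e^{\ell-M}$ and service rate one. Hence
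\[
\E\exp\Bigl(\tfrac12\int_In_i\Bigr)\le\exp\bigl(e^{\ell-M}(|I|+1)\bigr).
\]
To the second term of $D_i$ we apply Proposition~\ref{prop:chernoff} of the Appendix, with $z=z_0/2$ and $A=O(e^{-z_0M/2})$. For large $M$, the conditions
\begin{equation}
\label{eq:tail}
\int_ID_i\le2\sigma|I|\ \text{ for every }I,\qquad \ell\sup_sn_i(s)\le\frac1{4\ep}
\end{equation}
therefore fail with probability at most $e^{-c/\ep}$. For the second condition, bound $n_i$ by the total number of arrivals. We include \eqref{eq:tail} in $G_i$. In $G$ we include $N^{-1}\sum_i\int_ID_i\le2\sigma|I|$ for every $I$. By independence, this fails with probability at most $e^{-cN/\ep}$.

Consider a regular flow, and put $s_*=\sqrt{\gamma/\ep}$. Lemma~\ref{lem:env} gives $x_i\ge-1/(2\ep)$ throughout the round. It also gives $|x_i|\le2s_*+\ell n_i$ before $s_*$, and $|x_i|1\{x_i\ne\cl{x_i}\}\le D_i$ after $s_*$. Thus
\begin{equation}
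\label{eq:tail2}
\int_I(1+|x_i|)\,1\{x_i\ne\cl{x_i}\}\,ds=O(\sigma|I|).
\end{equation}
By \eqref{eq:g2}, the phase moves by $O(M\ep|I|)=O(M^{-4})$ on $I$. This is at most $\sigma$.

\emph{Step 2: independent substitutes.} Let $Q$ be a finite $\sigma$-net of $\T$. Take $T$ large, as in Lemma~\ref{lem:band}. For $q\in Q$ and $s\ge T$, put $\chi_i(q,s)=\cl{\Lambda(\Xi_i^T(s),s+q)}$. Let $B_i(q,s)$ be the indicator that the event of that lemma fails or $\|s+q-\Xi_i^T(s)\|\le3\sigma$.

The variable $\Xi$ has an exponential lower tail, and $e^\Xi$ has an exponential upper tail. So \eqref{eq:kappa} and Lemma~\ref{lem:band} give, for large $T$ and uniformly in $q$ and $s$,
\begin{equation}
\label{eq:means}
\E B_i=O(\sigma),\quad \E\chi_i=\kappa(s+q)+O(\sigma),\quad \E e^{\chi_i}=K(s+q)+O(\sigma).
\end{equation}
Integrals of these bounded quantities are taken over $s\ge T$. The omitted segment is negligible for small $\ep$.

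Choose a finite $\sigma$-net of the compact family $\{\rho_\nu\}$. In $G_i$ we include, for all $I$, all $q\in Q$ and all $\hat\rho$ in this net,
\begin{equation}
\label{eq:ind}
\int_I(B_i-\E B_i)\le\sigma|I|,\qquad \Bigl|\int_I\hat\rho\,(\chi_i-\E\chi_i)\Bigr|\le\sigma|I| .
\end{equation}
Hoeffding's lemma and Proposition~\ref{prop:chernoff} give $\PP(G_i^c)\le e^{-c/\ep}$.

In $G$ we include, for all $I$ and all $(q_i)\in Q^N$,
\begin{equation}
\label{eq:pop}
\int_I|X(s)|\,ds\le\sigma N|I|,\qquad X(s)=\sum_i\bigl(e^{\chi_i(q_i,s)}-\E e^{\chi_i(q_i,s)}\bigr).
\end{equation}
Here $\E e^{z|X|}\le2e^{Nz^2M^2/8}$. With $z=\sigma/M^2$ and $N$ large, Proposition~\ref{prop:chernoff} bounds each failure probability by $e^{-cN/\ep}$. For small $\ep$ this absorbs the factor $|Q|^N$ of the union bound.

Finally, we require in $G$ that at most $\gamma N$ of the $G_i$ fail. We use the following bound here and later. If any $n$ of $N$ given events occur together with probability at most $y^n$, where $y\le1$, then
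\begin{equation}
\label{eq:binom}
\PP(\text{more than $\mu N$ of them occur})\le2^Ny^{\mu N}.
\end{equation}
Thus $\PP(G^c)\le e^{-cN/\ep}$.

\emph{Step 3: the load.} Suppose that the round is good, so that at most $2\gamma N$ flows are not regular. Fix $I$. Choose $q_i\in Q$ within $\sigma$ of $\theta_i$ at the start of $I$, and let $\hat\nu$ be the empirical law of the $q_i$. On $I$ we have $\|\theta_i-q_i\|\le2\sigma$ for regular flows, and so $d(\nu(s),\hat\nu)=O(\sigma)$.

Let $i$ be regular, $B_i(q_i,s)=0$ and $|x_i(s-T)|\le M$. Some point of $s+q_i+\ell\Z$ is within $2\sigma$ of $x_i(s)$, hence within $3\sigma$ of the band. By the definition of $B_i$, it lies in the band. So $|\cl{x_i(s)}-\chi_i(q_i,s)|\le2\sigma$. By \eqref{eq:tail2}--\eqref{eq:ind}, the remaining times in $I$ have measure $O(\sigma|I|)$. Therefore
\begin{equation}
\label{eq:subst}
\int_I\Bigl(|\cl{x_i}-\chi_i(q_i,s)|+|e^{\cl{x_i}}-e^{\chi_i(q_i,s)}|\Bigr)ds=O(M\sigma|I|).
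\end{equation}
For every flow, regular or not, $|e^{x_i}-e^{\cl{x_i}}|\le e^{-M}+D_i$ when $s\ge1$. Combining this with \eqref{eq:means}, \eqref{eq:pop} and \eqref{eq:subst} gives
\[
\int_{I\cap[1,\infty)}|U-u_{\hat\nu}|\,ds=O(M\sigma|I|).
\]

By \eqref{eq:phi}, $\rho=R(v,u_{\hat\nu})+O(\ep+\min\{1,|U-u_{\hat\nu}|\})$. Also $\partial_vR(v,u_{\hat\nu})$ lies between two positive constants. Subtract \eqref{eq:vnu} from $v'=1-\rho$, and integrate the resulting differential inequality for $|v-v_{\hat\nu}|$. Since $\Wb=e^{-v}U$, we get
\begin{equation}
\label{eq:load}
\int_{I\cap[1,\infty)}\bigl(|v-v_{\hat\nu}|+|\rho-\rho_{\hat\nu}|+|\Wb-m_{\hat\nu}|\bigr)ds=O(M\sigma|I|).
\end{equation}
The functions indexed by $\hat\nu$ are $\ell$-periodic, and $|I|\to\infty$ as $\ep\to0$. So (b) follows for large $M$.

\emph{Step 4: the phases.} Let $i$ be regular. By \eqref{eq:g2}, \eqref{eq:phase} and \eqref{eq:tail2}, the increment of $\theta_i$ over $I$ is $-\ep\int_I\rho\cl{x_i}+O(\ep\sigma|I|)$. By \eqref{eq:means}, \eqref{eq:ind}, \eqref{eq:subst} and \eqref{eq:load}, this equals
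\[
-\ep\int_I\rho_{\hat\nu}(s)\kappa(s+q_i)\,ds+O(\ep M^2\sigma|I|)
=\ep|I|\bigl(V_{\hat\nu}(q_i)+O(1/M)\bigr).
\]
On $I$ we have $V_{\hat\nu}(q_i)=V_{\nu(s)}(\theta_i(s))+O(\sigma)$. Sum over the intervals between $s_1$ and $s_2$. The two incomplete intervals contribute $O(\sigma)$. The total error is $O(1/M)$, which proves (a).
\end{proof}

We now pass to successive rounds. Round $j$ is $[j/\ep,(j+1)/\ep]$. Fix $\delta$ and the corresponding $\gamma$. Let $A_{i,j}$ be the event $G_i$ of round $j$, intersected for $j\ge1$ with the event of Lemma~\ref{lem:env}(c) on $(0,j/\ep]$ with $a=\sqrt{\gamma/\ep}$. Let $A_j$ be the event that $G$ holds in round $j$ and at most $\gamma N/2$ of the $A_{i,j}$ fail. By \eqref{eq:binom}, for some $c=c(\delta)>0$,
\begin{equation}
\label{eq:A}
\PP(A_{i,j}^c)\le e^{-c/\ep},\qquad \PP(A_j^c)\le e^{-cN/\ep}.
\end{equation}
On $A_j$, round $j$ is good if $j\ge L$, or if at most $\gamma N/2$ flows were not $\gamma$-tame at time $0$. If round $j$ is good, then a flow that was $\gamma$-tame at time $0$ is $\delta$-accurate in it on $A_{i,j}$.

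\begin{corollary}
\label{cor:track}
For $\tau,\delta'>0$ there is $\gamma'>0$ such that the following holds for small $\ep$ and large $N$. Suppose that at most $\gamma'N$ flows are not $\gamma'$-tame at time $0$. Then, with probability at least $1-\delta'$, we have $d(\nu(\tau/\ep),\mathcal S_\tau\nu(0))\le\delta'$, and at most $\delta'N$ flows are not $\delta'$-tame at time $\tau/\ep$.
\end{corollary}

\begin{proof}
Take $\gamma'=\gamma/2$ for a small $\delta$. On $\bigcap_{j\le\tau}A_j$, all but $(\tau+2)\gamma N$ flows are $\delta$-accurate in all these rounds. Let $\Delta(r)$ be the average over $i$ of $\|\theta_i(r/\ep)-\Phi_r(\theta_i(0))\|$. Since $V$ is Lipschitz, $\Delta(r)\le C(\tau+2)\delta+C\int_0^r\Delta$ for $r\le\tau$. Gronwall's inequality gives the first assertion. The second follows from Lemma~\ref{lem:env}(c) and \eqref{eq:binom}.
\end{proof}

We also need a lower bound. A flow can shift its phase through a burst of losses, at a cost proportional to the shift.

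\begin{lemma}
\label{lem:burst}
Fix $a,\eta>0$. For small $\ep$ there is a time $s_1=O(\ep^{-1/2})$ with the following property. For each $y\in[0,\eta]$ there is an $i$-event on $(0,s_1]$ of probability at least $\exp(-3\eta/(\ell\ep))$ on which $|x_i(0)|\le a$ implies
\[
\theta_i(s_1)-\theta_i(0)=y+O(\sqrt\ep),\qquad x_i(s_1)=O(1).
\]
The constants depend on $a$ and $\eta$, but not on $y$.
\end{lemma}

\begin{proof}
Put $n=\lceil\sqrt{2\eta/\ep}/\ell\rceil$, $n'=\max\{1,\lceil\sqrt{2y/\ep}/\ell\rceil\}$, $s_1=n\ell$ and $a'=a+\ell+\eta+1$. Require that $\mathcal N_i$ has exactly $n$ points with $\zeta\le a'$ in $(0,s_1]$. Of these, $n'$ must lie in $(0,\ell]$ and one in each $(j\ell,(j+1)\ell]$, $n'\le j<n$. All must have $\zeta\le-a'-n\ell$. The probability is
\[
\exp(-s_1e^{a'})\,\frac{(\ell e^{-a'-n\ell})^n}{n'!}=\exp\bigl(-\ell n^2(1+o(1))\bigr),
\]
which gives the stated bound.

As long as the phase has moved by at most $\eta+1$, we have $-a'-n\ell\le x_i\le a'$. So the flow jumps exactly at these points, and $x_i(s)=-(n'\ell-s)^++O(1)$ for $s\ge\ell$. By \eqref{eq:g2} and $\rho=1-v'$,
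\[
\theta_i(s)-\theta_i(0)=\ep\int_0^s(1-v'(r))(n'\ell-r)^+\,dr+O(\ep n+\ep^2n^3).
\]
Since $v$ is bounded, integration by parts shows that the term with $v'$ is $O(\ep n)$. So the phase never moves by $\eta+1$, and its final increment is $\ep(n'\ell)^2/2+O(\sqrt\ep)=y+O(\sqrt\ep)$.
\end{proof}

\section{Synchronization and throughput}
\label{sec:sync}

We first show that synchrony is hard to leave. Single flows do escape from the cluster. The point is that they return much faster than they escape.

\begin{proposition}
\label{prop:trap}
For every $\omega>0$ there are $\mu\in(0,1)$ and $c_*>0$ such that the following holds for small $\ep$ and large $N$. Suppose that at time $0$ all but at most $\mu N$ flows are $\mu$-tame and have phases within $\mu$ of a common point. Then, with probability at least $1-e^{-c_*N/\ep}$, the measure $\nu(s)$ is within $\omega$ of a point mass for all $s\le\ep^{-1}e^{c_*N/\ep}$.
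\end{proposition}

\begin{proof}
We use the slow time $\tau=\ep s$, in which rounds have length one. Let $\Theta$ solve $d\Theta/d\tau=V_\nu(\Theta)$, starting from the common point. Put
\[
\psi_i=\theta_i-\Theta\in(\theta^*-\ell,\theta^*],\qquad \Delta=\frac1N\sum_i\|\psi_i\| .
\]
Then $\Delta$ is the distance from $\nu$ to the point mass at $\Theta$. The relative velocity $F_\tau(\psi)=V_\nu(\Theta+\psi)-V_\nu(\Theta)$ satisfies $|F_\tau(\psi)-F(\psi)|\le C\Delta|\psi|$.

\emph{Step 1: contraction.} Let $h_0=\frac14\min(\theta^*,\ell-\theta^*)$ and $\eta,h\in(0,h_0]$. By Proposition~\ref{prop:cluster}, there are $\omega(\eta)>0$ and $a=a(\eta)\in(0,1]$ such that
\[
\psi F_\tau(\psi)\le-a\psi^2\quad\text{when }\Delta\le\omega(\eta)\text{ and }\|\psi-\theta^*\|\ge\eta/2 .
\]
Put $\delta=\min(ah,\eta)/6$. A $\delta$-accurate flow has error at most $2\delta$ on any interval of length at most one. In the above region, while $|\psi_i|\ge4\delta/a$, its drift towards zero is at least $4\delta$. During that time $|\psi_i|$ falls by at least $2\delta$ in each unit of time, and rises by at most $2\delta$ in a shorter time.

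Hence there is an integer $S$ such that, as long as $\Delta\le\omega(\eta)$ and the flow is $\delta$-accurate:
\begin{itemize}
\item[(C1)] if $|\psi_i|\le h$ at some time, then $|\psi_i|\le2h$ afterwards;
\item[(C2)] if $\|\psi_i-\theta^*\|\ge\eta$ at time $\tau$, then $|\psi_i|\le h$ from time $\tau+S$ on.
\end{itemize}

\emph{Step 2: constants.} We use Step 1 twice. The \emph{coarse} level has $\eta=h=h_0$. Let $\gamma_0$ and $c_0$ be its constants in Proposition~\ref{prop:avg} and \eqref{eq:A}, and let $A^0_{i,j},A^0_j$ be its events.

Next put $\eta=\min(h_0,c_0\ell/48)$. We may assume that $\omega\le\min\{h_0,\omega(h_0),\omega(\eta)\}$. The \emph{fine} level has this $\eta$ and $h=\omega/4$. Let $S,\gamma_1,A^1_{i,j},A^1_j$ belong to it. Put
\[
\mu=\min\{h,\ \gamma_0/2,\ \gamma_1/2,\ \omega/(8\ell)\}.
\]

\emph{Step 3: returns to the cluster.} A \emph{trial} for flow $i$ lasts $S'=L+1+S$ rounds. Let $s_1$ be the time in Lemma~\ref{lem:burst} for the parameters $a_0$ and $4\eta$. The trial succeeds if three events occur in turn.
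\begin{enumerate}
\item During the first $L+1-\ep s_1$ units, the event of Lemma~\ref{lem:env}(c) holds with $a=a_0$.
\item During the next $\ep s_1$ units, the event of Lemma~\ref{lem:burst} holds. We take $y=4\eta$ if $\|\psi_i-\theta^*\|\le2\eta$ at the start of this stage, and $y=0$ otherwise.
\item The events $A^1_{i,0},\dots,A^1_{i,S-1}$ hold, with the time origin moved to the end of the second stage.
\end{enumerate}
During the second stage $\Theta$ moves by $O(\sqrt\ep)$. Since $\ell\ge8\eta$, the flow ends that stage $\gamma_1$-tame and with $\|\psi_i-\theta^*\|\ge\eta$. Suppose that the rounds are good at the fine level and $\Delta\le\omega$. Then (C2) shows that a successful trial ends with $|\psi_i|\le h$.

Put $q=\frac14e^{-c_0/(4\ep)}$. Given the history up to the start of the second stage, the last two stages are independent across flows, and together they have probability at least $2q$ for each flow. The first stages are independent across flows, independent of the earlier history, and have probability at least $1/2$. So, given the history before a trial, any $n$ specified flows all fail it with probability at most $(1-q)^n$.

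Let $n_*=\lceil e^{c_0/(2\ep)}\rceil$. For small $\ep$, any $n$ specified flows all fail $n_*$ consecutive trials with probability at most $e^{-n/\ep}$.

\emph{Step 4: conclusion.} Put $J=n_*S'+S$. Call flow $i$ \emph{reliable} in round $j$ if:
\begin{itemize}
\item it satisfies the hypothesis at time $0$;
\item $A^0_{i,m}$ holds for $(j-J)^+\le m\le j$;
\item $A^1_{i,m}$ holds for $(j-S)^+\le m\le j$;
\item when $j>J$, one of the $n_*$ consecutive trials that fill $[j-J,j-S]$ succeeds.
\end{itemize}
The second condition fails with probability at most $(J+1)e^{-c_0/\ep}\le e^{-c_0/(3\ep)}$. Apply \eqref{eq:binom} to each of the last three conditions. Outside an event of probability $e^{-cN/\ep}$, both $A_j^0$ and $A_j^1$ hold and at most $4\mu N$ flows are unreliable in round $j$. Put $c_*=c/3$. With probability at least $1-e^{-c_*N/\ep}$, this is so for all $j\le e^{c_*N/\ep}$. We work on that event.

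We have $\Delta(0)<\omega$. Suppose that $\Delta$ first reaches $\omega$ at a time $\tau$ in one of these rounds, say round $j$. Consider a flow that is reliable in it. If $j<S$, the fine (C1) gives $|\psi_i(\tau)|\le2h$. If $j\ge S$, the flow has $|\psi_i|\le h_0$ at time $0$ when $j\le J$, and at the end of a successful trial when $j>J$. The coarse (C1) then gives $|\psi_i(j-S)|\le2h_0$, and the fine (C2) gives $|\psi_i(\tau)|\le h$.

Each unreliable flow has $\|\psi_i\|\le\ell/2$. Hence $\Delta(\tau)\le2h+2\mu\ell<\omega$, a contradiction.
\end{proof}

\begin{proposition}
\label{prop:avoid}
There are an open ball $\mathcal O$ centred at $\nu_\circ$ and a constant $c>0$ such that, for small $\ep$ and large $N$, every stationary law in the clock $s$ satisfies $\widetilde\Pi(\nu\in\mathcal O)\le e^{-cN}$.
\end{proposition}

\begin{proof}
Take $\mu$ and $c_*$ from Proposition~\ref{prop:trap} with $\omega=\ell/16$. Put $\eta=c_*\ell/24$. Identify $\T$ with $[0,\ell)$. Choose $\mathcal O$ of radius at most $\ell/8$, and so small that the quantile function of each member is uniformly within $\eta$ of that of $\nu_\circ$. Point masses are at distance $\ell/4$ from $\nu_\circ$. So a measure within $\omega$ of a point mass is not in $\mathcal O$.

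Let $\nu^+$ have a bounded density and satisfy $d(\nu^+,\nu_\bullet)\le\mu^2/4$. By Proposition~\ref{prop:entropy}, there is $\tau_1>0$ with $\nu^-:=\mathcal S_{-\tau_1}\nu^+\in\mathcal O$. Let $\mu'>0$ be small, and choose $a\ge a_0$ with $e^{-c_1a^2}\le\mu'/2$. Let $\mathcal U$ be the set of states in which $\nu\in\mathcal O$ and at most $\mu'N$ flows have $|x_i|>a$.

Start from a state in $\mathcal U$. To the flow with the $j$th smallest phase assign as target the $(j-\frac12)/N$ quantile of $\nu^-$, increased by $2\eta$. Each required shift lies in $[0,4\eta]$. By Lemma~\ref{lem:burst} and independence, all flows with $|x_i|\le a$ make their shifts with probability at least
\[
\exp\bigl(-12\eta N/(\ell\ep)\bigr)=e^{-c_*N/(2\ep)} .
\]
These flows then have $x_i(s_1)=O(1)$. Also, $\nu(s_1)$ is within $\ell\mu'+\ell/N+O(\sqrt\ep)$ of a rotation of $\nu^-$.

Apply Corollary~\ref{cor:track} with $\tau=\tau_1$ and $\delta'=\mu^2/8$, and use the continuity of $\mathcal S_{\tau_1}$. Put $s_2=s_1+\tau_1/\ep$. If $\mu'$ was chosen small enough, then with conditional probability at least $7/8$, the measure $\nu(s_2)$ is within $\mu^2/2$ of a point mass and at most $\mu N/2$ flows are not $\mu$-tame. By Markov's inequality, the hypothesis of Proposition~\ref{prop:trap} then holds at time $s_2$.

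Put $s_3=\ep^{-1}e^{c_*N/\ep}$. We have shown that, from any state in $\mathcal U$, the process avoids $\mathcal U$ throughout $[s_2,s_2+s_3]$ with probability at least $\frac12e^{-c_*N/(2\ep)}$.

Now run the stationary process. For $0\le j\le s_3/s_2$, consider the event that it is in $\mathcal U$ at time $js_2$ and avoids $\mathcal U$ on $[(j+1)s_2,(j+1)s_2+s_3]$. These events are disjoint. Therefore
\[
\widetilde\Pi(\mathcal U)\le2e^{c_*N/(2\ep)}\,s_2/s_3\le2(\tau_1+1)e^{-c_*N/(2\ep)} .
\]
Finally, by Lemma~\ref{lem:env}(c) and Hoeffding's inequality, the stationary probability that more than $\mu'N$ flows have $|x_i|>a$ is at most $e^{-\mu'^2N/2}$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Fix $\beta\in(0,1)$ and $\phi$ satisfying \eqref{eq:phi}. Consider the model \eqref{eq:model} with rule (P1) or (P2). There are $c,\ep_0>0$ and $N_0$ such that, for $0<\ep<\ep_0$ and $N\ge N_0$, every stationary distribution has the following properties.
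\begin{itemize}
\item[(a)] $\PP(|\Wb-m|\ge c)\ge c$ for every real $m$.
\item[(b)] If $w\phi(w)$ is strictly convex, then $\E\Wb\le m_{\rm fp}-c$.
\item[(c)] Let $\delta>0$. If $\ep$ is small enough and $N$ large enough, depending also on $\delta$, then
\[
\frac1{N(N-1)}\sum_{i\ne j}\PP\bigl(\|\log(W_i/W_j)\|<\delta\bigr)\ge c .
\]
\end{itemize}
\end{theorem}

The constant $c$ does not depend on $\delta$. For independent uniform phases and small $\delta$, the probability in (c) would be $2\delta/\ell$. The convexity condition holds, for example, for $\phi(w)=(q+w)/(1+w)$ with $0<q<1$.

\begin{proof}
(a) Let $f_m(w)=\min(1,|w-m|)$. By Proposition~\ref{prop:entropy} and compactness, there is $c_2>0$ with $\mathcal A_{f_m}(\nu)\ge c_2$ for all $m$ and all $\nu\notin\mathcal O$. Start from $\widetilde\Pi$, and apply Proposition~\ref{prop:avg}(b) to round $L$ with $\delta=c_2/4$. By \eqref{eq:A}, this round is good with probability close to one. Taking expectations and using Proposition~\ref{prop:avoid}, we find that $f_m(\Wb)\rho$ has mean at least $c_2/2$ under $\widetilde\Pi$. By \eqref{eq:tc} and $\rho\le\rho_+$, we get $\E f_m(\Wb)\ge2c_3$ under $\Pi$, for a constant $c_3>0$. Hence $\PP(|\Wb-m|\ge c_3)\ge c_3$.

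(b) Put $h(w)=w\phi(w)$. By strict convexity, there is $c_4>0$ with
\[
h(w)\ge h(m_*)+h'(m_*)(w-m_*)+c_4\,1\{|w-m_*|\ge c_3\}.
\]
Take expectations. By Proposition~\ref{prop:basic}, $\E h(\Wb)-h(m_*)$ and $m_{\rm fp}-m_*$ tend to zero with $\ep$. Since $h'(m_*)>0$, part (a) gives the claim.

(c) Take any sequence of stationary systems with $\ep\to0$ and $N\to\infty$. Under $\widetilde\Pi$, rotate $\nu(0)$ by an independent uniform angle. Along a subsequence its law converges to a law $\mathcal Q$. By Lemma~\ref{lem:env}(c), the hypothesis of Corollary~\ref{cor:track} holds with probability tending to one. So $\mathcal Q$ is invariant under every $\mathcal S_\tau$, $\tau>0$. By Proposition~\ref{prop:avoid}, $\mathcal Q(\mathcal O)=0$. Thus $\mathcal D\ge D_0$ almost surely, where $D_0=\min_{\nu\notin\mathcal O}\mathcal D(\nu)>0$.

We show that this average contraction produces atoms, following an idea familiar from random dynamical systems \cite{LeJan}. Draw $\nu$ from $\mathcal Q$, and then $\theta$ and $\tilde\theta$ independently from $\nu$. The law of $(\nu,\theta,\tilde\theta)$ is invariant under \eqref{eq:flow}. Let $C$ bound all $|V_\nu'|$ and $|V_\nu''|$. Let $B$ be the event that
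\[
\int_0^\tau V_{\nu_r}'(\Phi_r(\theta))\,dr\le-D_0\tau/2\quad\text{for all }\tau>0 .
\]
The variable $X=V_\nu'(\theta)+D_0/2$ has mean at most $-D_0/2$. The maximal ergodic theorem gives $\E[X1_{B^c}]\ge0$. As $X\ge-C$, we get $\PP(B)\ge D_0/(2C)$.

The distance $y$ between lifts of $\Phi_\tau(\theta)$ and $\Phi_\tau(\tilde\theta)$ satisfies
\[
dy/d\tau\le\bigl(V'_{\nu_\tau}(\Phi_\tau(\theta))+Cy/2\bigr)y .
\]
So if $B$ holds and $y(0)\le r_0:=D_0/(4C)$, then $y(\tau)\le r_0e^{-D_0\tau/4}$ for all $\tau>0$.

Divide $\T$ into $n=\lceil\ell/r_0\rceil$ equal arcs $I_j$, and put $B_\nu=\{\theta:(\nu,\theta)\in B\}$. By the Cauchy--Schwarz inequality,
\[
\PP\bigl(B,\ \|\theta-\tilde\theta\|\le r_0\bigr)\ge\E\sum_j\nu(B_\nu\cap I_j)^2\ge\frac{D_0^2}{4C^2n}=:c_5 .
\]
By invariance, $\PP(\|\theta-\tilde\theta\|\le r_0e^{-D_0\tau/4})\ge c_5$ for every $\tau>0$. Hence $\PP(\theta=\tilde\theta)\ge c_5$.

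The constant $c_5$ does not depend on the sequence. The function $\nu\mapsto(\nu\otimes\nu)\{\|\theta-\tilde\theta\|<\delta\}$ is lower semicontinuous and rotation invariant. So its mean under $\widetilde\Pi$ is at least $c_5/2$ for small $\ep$ and large $N$. The pairs $i=j$ contribute only $1/N$. Now use \eqref{eq:phase} and \eqref{eq:tc}.

Finally, let $c$ be the smallest of the constants obtained in the three parts.
\end{proof}

When the flows start together, we can also compute the throughput. Define
\begin{equation}
\label{eq:msync}
m_{\rm sync}=\frac1\ell\int_0^\ell m_{\nu_\bullet}\rho_{\nu_\bullet}\,ds
=\frac1\ell\int_0^\ell\frac{K(s)}{\phi(m_{\nu_\bullet}(s))}\,ds .
\end{equation}
Evaluating it requires only the periodic solution of the scalar equation \eqref{eq:vnu} with $u_\nu=K$.

\begin{theorem}
\label{thm:sync}
In the setting of Theorem~\ref{thm:main}, let $W_i(0)=1$ for all $i$. For every $\delta>0$ there is $c>0$ such that the following holds for small $\ep$ and large $N$. Put $t_N=e^{cN/\ep}$. With probability at least $1-1/t_N$, in the original time $t$,
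\[
\sup_{t\le t_N}\frac1{N^2}\sum_{i,j}\Bigl\|\log\frac{W_i(t)}{W_j(t)}\Bigr\|\le\delta,
\qquad
\Bigl|\frac1{t_N}\int_0^{t_N}\Wb\,dt-m_{\rm sync}\Bigr|\le\delta .
\]
The infimum of $m_{\rm sync}/m_*$ over all $\beta\in(0,1)$ and all $\phi$ satisfying \eqref{eq:phi} is zero.
\end{theorem}

\begin{proof}
We have $dt=(1+O(\ep))\rho\,ds$ and $\rho=1-v'$. So $t=(1+O(\ep))s+O(1)$. The first bound follows from Proposition~\ref{prop:trap} with $\omega\le\delta/2$.

By \eqref{eq:A}, after decreasing $c$ we may also assume that all the rounds concerned are good for the tolerance $\omega$. Apply Proposition~\ref{prop:avg}(b) with $f(w)=w$. Since $\mathcal A_f$ is Lipschitz and rotation invariant, $\mathcal A_f(\nu(s))=m_{\rm sync}+O(\omega)$.

This leaves out the first unit of time of each round. In round $0$ the load is bounded there. For later rounds, $x_i(s)\le x_i(s-1)^++1$ gives $\Wb(s)\le C(1+\Wb(s-1))$. Apply Proposition~\ref{prop:avg}(b) to the preceding round with $f(w)=(w-C')^+$, where $C'$ bounds all $m_\nu$. It shows that the omitted unit contributes $O(1+\omega/\ep)$. So the time average of $\Wb$ is $m_{\rm sync}+O(\omega+\ep)$, and the second bound holds for small $\omega$.

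For the last assertion take $\phi(w)=(q+w)/(1+w)$ with $0<q<1$. Then $\phi_+=1$, so $m_{\nu_\bullet}\ge K$, and $K$ dominates each term of its defining series. Hence \eqref{eq:msync} gives
\[
\ell\,m_{\rm sync}\le\int_0^\infty\frac{e^{-y}}{\phi(ye^{-y})}\,dy .
\]
As $\beta\to1$, we have $m_*\to0$ and $\ell m_*=1/\phi(m_*)\to1/q$. Therefore
\[
\limsup_{\beta\to1}\frac{m_{\rm sync}}{m_*}\le\int_0^\infty\frac{q\,e^{-y}}{\phi(ye^{-y})}\,dy .
\]
The right side tends to zero with $q$, by dominated convergence.
\end{proof}

\section{Size of the effect}
\label{sec:size}

The link sees the phases only through $K$. The first harmonic of $K$ has relative amplitude $2|\Gamma(1+2\pi\mathrm i/\ell)|$, and $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$. Table~\ref{tab:amp} lists some values.

\begin{table}[ht]
\centering
\caption{Relative amplitude of the first harmonic of $K$}
\label{tab:amp}
\begin{tabular}{|c|c|c|c|c|}
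\hline
$\beta$ & $0.5$ & $0.75$ & $0.9$ & $0.99$\\
\hline
Amplitude & $1.0\times10^{-5}$ & $8.6\times10^{-3}$ & $0.11$ & $0.69$\\
\hline
\end{tabular}
\end{table}

For halving, the modulation is of the same kind as the tiny periodic fluctuations in approximate counting \cite{Flajolet}. We therefore expect the constants $c$ and $\ep_0$ of Theorem~\ref{thm:main} to be extremely small at $\beta=1/2$. Our results give no reason to doubt the numerical accuracy of the fixed point method for standard Compound. For deep back-offs the modulation is large, and Theorem~\ref{thm:sync} shows that the throughput error can be large as well.

\section{Conclusion}
\label{sec:concl}

We have studied many Compound-type flows on one link with independent losses and no feedback delay. When the exponent is close enough to one, or the increment is $\alpha W/\log W$ and losses are rare enough, the flows do not decouple in steady state. This holds for every drop factor and every loss function satisfying \eqref{eq:phi}. A unique fixed point and a globally stable fluid equation are thus not enough to justify the use of a single-flow throughput formula on a shared link. In particular, no stationary decoupling theorem can cover the whole range $0\le k<1$.

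Two questions remain open. We have shown that a positive fraction of pairs is locked under stationarity, but not that the flows then form a single cluster. We have also not located the exponent at which decoupling first fails.

\appendix
\section{Appendix}

\begin{proposition}
\label{prop:chernoff}
Let $X(s)$ be jointly measurable, locally integrable, and determined by the Poisson points in $(s-T,s]$. Suppose that $\E e^{zX(s)}\le e^A$ for all $s$ in an interval $I$, where $z>0$ and $A\ge0$. Then
\[
\PP\Bigl(\int_IX(s)\,ds\ge y|I|\Bigr)\le\exp\bigl(A-(zy-A)|I|/T\bigr).
\]
\end{proposition}

\begin{proof}
Write $\frac zT\int_IX=\frac1T\int_0^T\sum_jzX(r+jT)\,dr$, where the sum is over the $j$ with $r+jT\in I$. For fixed $r$, the sum has at most $|I|/T+1$ terms, and they are independent. Jensen's inequality gives $\E\exp(\frac zT\int_IX)\le e^{A(|I|/T+1)}$. Now apply Markov's inequality.
\end{proof}

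\end{document}
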